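# PIVOT-IQ: Unbiased Approximation of Any-order Shapley Interactions at the Variance of the Best Stratification

Claude

*Autonomous unpublished manuscript*

## Abstract

Shapley interactions can be estimated from single coalitions, which are shared among many scores but noisy, or from discrete derivatives, which cancel noise but cannot be shared. The variance bound of SVARM-IQ concerns the first option. It is one of $2^k$ stratified representations of an interaction of order $k$. We introduce PIVOT-IQ, an exactly unbiased fixed-budget estimator that attains the best of the corresponding variance bounds, separately for every interaction and coalition size, up to a factor depending only on $k$. Nothing is assumed about the game. The coefficient $n^{k+1}$ of SVARM-IQ ($k\ge3$) drops to $n^k$, and the variances of coalition values can be replaced by those of derivatives of order up to $k-2$ at no further cost. With larger budgets, derivatives of order $k-1$ and $k$ become available with coefficients $n^k\ln n$ and $n^{k+1}$. We prove matching lower bounds against all adaptive algorithms, and show that no non-adaptive unbiased estimator has the combined guarantee.

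## 1 INTRODUCTION

Explanations of machine learning models increasingly score groups of features or data points in addition to single ones. The Shapley interaction index (SII) of Grabisch and Roubens (1999) and its relatives (Sundararajan et al., 2020; Tsai et al., 2023) provide such scores. Each depends on all $2^n$ coalitions of the $n$ players, so in practice it must be estimated from a limited number of model calls.

SVARM-IQ (Kolpaczki et al., 2024b) lets every evaluated coalition contribute to every score. To do so, it takes each discrete derivative apart, and the cancellation inside the derivative is lost. Its variance bound for a set $K$ therefore grows with all fluctuations of the game, including those unrelated to the interaction of $K$. Sampling whole derivatives keeps the cancellation but gives up the sharing. Which choice is better depends on the game, on $K$ and on the coalition size.

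This paper shows that the choice, including all intermediate options, can be left to the algorithm without introducing bias.

**Contribution.**

1. *PIVOT-IQ* (Section 3): an estimator for all cardinal interaction indices that selects a stratification from data and corrects for values its pilot sample has missed.
2. *Upper bounds* (Theorems 4.1–4.3): unbiasedness, and a variance bound that is a minimum over stratifications. For fixed $k\ge3$, one term of this minimum already improves the bound of SVARM-IQ by a factor of order $n$. The other terms can be arbitrarily smaller, also for $k=2$.
3. *Lower bounds* (Theorems 4.5 and 4.6): every coefficient in the minimum has the optimal order, up to exponentially large budgets, and adaptivity is necessary.

**Related work.** The closest result is Theorem 4.2 of Kolpaczki et al. (2024b), recalled in Section 2.1. It builds on Stratified SVARM (Kolpaczki et al., 2024a) and maximum sample reuse (Wang and Jia, 2023). We keep its warm-up, its treatment of random sample sizes, and the enumeration of border sizes that it takes from Fumagalli et al. (2023). Stratified sampling of marginal contributions goes back to Maleki et al. (2013).

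More recently, Thies et al. (2026a) bounded the variance of sample reuse for the SII by $O(\|\nu\|_\infty^2n^{k-1}/B)$ under size-uniform sampling, and showed this to be tight for that estimator. Thies et al. (2026b) reduce an interaction to Shapley values of subgames by fixing $k-1$ *pivot* players in advance, and they name intermediate orders as future work. We borrow their term. Like theirs, our representation (3) is the recursion of Grabisch and Roubens (1999). For single players, Li et al. (2026) and Liu et al. (2026) give adaptive estimators based on sampled coalitions. Uribarri and Matakos (2026) prove lower bounds for exact computation.

Neufeld et al. (2014) select among unbiased estimators with bandit methods and obtain additive regret bounds. We need a multiplicative bound without control of tails. Our correction step combines inverse-probability weighting (Horvitz and Thompson, 1952), threshold sampling (Duffield et al., 2005), and the balance heuristic with control variates (Veach and Guibas, 1995; Owen and Zhou, 2000).

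## 2 CARDINAL INTERACTION INDICES

A game is a function $\nu:2^{\mathcal N}\to\mathbb R$ on $\mathcal N=\{1,\dots,n\}$. Let $\mathcal N_k$ be the family of $k$-subsets of $\mathcal N$. Throughout, $k\ge2$ and $n\ge k+2$.

**Definition 2.1 (Discrete derivative).** For disjoint $J,S\subseteq\mathcal N$, let
$$\Delta_J(S)=\sum_{W\subseteq J}(-1)^{|J|-|W|}\nu(S\cup W).$$

For $K\in\mathcal N_k$ and $0\le\ell\le n-k$, let $A_{K,\ell}$ be a uniformly random $\ell$-subset of $\mathcal N\setminus K$.

**Definition 2.2 (Cardinal interaction index).** Given real weights $p_0,\dots,p_{n-k}$, let
$$I_K=\sum_{\ell=0}^{n-k}p_\ell D_{K,\ell},\qquad D_{K,\ell}=\mathbb E[\Delta_K(A_{K,\ell})].\tag{1}$$

In the notation of Kolpaczki et al. (2024b), $p_\ell=\binom{n-k}{\ell}\lambda_{k,\ell}$. The SII has $p_\ell=1/(n-k+1)$.

### 2.1 The Guarantee of SVARM-IQ

SVARM-IQ enumerates the smallest and largest coalitions and runs a warm-up with up to $2^k(n-k+1)\binom nk$ evaluations. With $\tilde B>0$ evaluations left, it is unbiased and satisfies
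$$\mathbb V[\hat I_K]\le\frac{\gamma_k}{\tilde B}\sum_\ell p_\ell^2\sum_{W\subseteq K}\mathbb V[\nu(A_{K,\ell}\cup W)],\tag{2}$$
where enumerated strata are omitted from the sum. Here $\gamma_2=2(n-1)^2$ and $\gamma_k=n^{k-1}(n-k+1)^2$ for $k\ge3$.

## 3 PIVOT-IQ: AN ADAPTIVELY STRATIFIED APPROACH

### 3.1 Approximation Problem

An algorithm may evaluate $\nu$ at most $B$ times in every run and must return $\hat I_K$ for all $K\in\mathcal N_k$. It is *non-adaptive* if the evaluated coalitions depend only on its internal randomness. We seek a bound on $\mathbb E[(\hat I_K-I_K)^2]$ for each game and each $K$.

### 3.2 Pivoted Representations

Choose a *pivot set* $J\subseteq K$, and write $r=r(J)=k-|J|$. Expanding the derivative in the other $r$ players gives
$$\Delta_K(S)=\sum_{W\subseteq K\setminus J}(-1)^{r-|W|}\Delta_J(S\cup W).\tag{3}$$
We call each pair $a=(J,W)$ a *stratum* and write $G_J$ for the set of strata with pivot set $J$. The total variance of this representation is
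$$V_{K,\ell,J}=\sum_{W\subseteq K\setminus J}\mathbb V[\Delta_J(A_{K,\ell}\cup W)].$$

The inner sum in (2) is $V_{K,\ell,\emptyset}$, and $V_{K,\ell,K}$ is the variance of the full derivative. By Cauchy–Schwarz, $V_{K,\ell,J}\le2^{|J|}V_{K,\ell,\emptyset}$. No reverse inequality holds for $J\ne\emptyset$. Larger pivot sets thus cancel more noise, but a value of $\Delta_J$ can only be shared among the sets $K\supseteq J$.

### 3.3 PIVOT-IQ

Put $h_\ell=\min\{\ell,n-k-\ell\}$. The parameters are an integer $1\le d\le(n-k)/2$, an integer $t_\ell\ge1$ for each size in $\mathcal L=\{\ell:h_\ell\ge d\}$, and $\rho\in\{0,\dots,k\}$. A pivot set is *admissible* if $r(J)\ge\rho$. Only admissible pivot sets are used.

**Border Sizes.** For $\ell\notin\mathcal L$, compute $\hat D_{K,\ell}=D_{K,\ell}$ by enumeration.

**Shared Pools.** For each $\ell\in\mathcal L$, each admissible $J\subseteq\mathcal N$ and each $w\in\{0,\dots,r\}$, draw
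$$t_\ell\binom{n-|J|}{r}\binom rw$$
independent uniform $(\ell+w)$-subsets $S$ of $\mathcal N\setminus J$, and evaluate $\Delta_J(S)$. For every $K\supseteq J$ with $|S\cap K|=w$, the set $S\setminus K$ becomes a *point* of the stratum $(J,S\cap K)$ of $(K,\ell)$. As a warm-up, each stratum $(J,W)$ of each $(K,\ell)$ also receives two fresh copies $S$ of $A_{K,\ell}$ as points, and $\Delta_J(S\cup W)$ is evaluated.

**Selection and Correction.** A pilot sample may miss a rare large value and so favor a pivot set whose true variance is huge. We therefore use the selected representation only on the range of values that the pilot supports, and estimate the remainder with the help of all strata.

Fix $K$ and $\ell\in\mathcal L$, and let $t=t_\ell$. If stratum $a$ has received $M_a$ pool points, set
$$m_a=1+\lfloor M_a/2\rfloor,\qquad m_*=\min_am_a,\qquad\kappa_a=\frac1{m_a}+\frac1{tm_*}.$$
Its first $m_a$ points are *pilot points*, and the next $m_a$ are *main points*. To *inspect* a point $S$ means to evaluate $\nu(S\cup W)$ for all $W\subseteq K$. We use the conventions $0/0=0$ and $x/0=\infty$ for $x>0$.

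1. **Center.** Inspect a fresh copy $S_0$ of $A_{K,\ell}$. Define $Y(S)=\Delta_K(S)-\Delta_K(S_0)$ and, for $a=(J,W)$,
$$X_a(S)=(-1)^{r-|W|}\big(\Delta_J(S\cup W)-\Delta_J(S_0\cup W)\big).$$
By (3), $Y=\sum_{a\in G_J}X_a$ for every $J$.
2. **Select.** Let $\Theta_a$ be the sum of $X_a^2$ over the pilot points of $a$. Choose an admissible $\hat J\subseteq K$ minimizing $Q_J=\sum_{a\in G_J}\kappa_a\Theta_a/m_a$, and put $G=G_{\hat J}$.
3. **Truncate.** Define the functions
$$U_a=X_a\mathbf 1\{X_a^2\le\Theta_a\},\qquad R=Y-\sum_{a\in G}U_a,$$
$$\pi_a=\min\{1,tX_a^2/\Theta_a\},\qquad\Lambda=\sum_am_a\pi_a.$$
4. **Inspect.** In every stratum $a$, selected or not, flag each main point $S$ independently with probability $\pi_a(S)$. If $F_a$ points are flagged, inspect a uniformly random subset of $\min\{F_a,t\}$ of them.
5. **Return**
$$\hat D_{K,\ell}=\Delta_K(S_0)+\sum_{a\in G}\frac1{m_a}\sum_{S\text{ main in }a}U_a(S)+\sum_a\max\Big\{1,\frac{F_a}t\Big\}\sum_{S\text{ inspected in }a}\frac{R(S)}{\Lambda(S)}.\tag{4}$$

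An inspection reveals every $X_a(S)$, so (4) is computable.

**Aggregation.** The output is $\hat I_K=\sum_\ell p_\ell\hat D_{K,\ell}$. The weights enter only here, so one run serves all indices of order $k$.

## 4 THEORETICAL RESULTS

The proofs are in Appendix A.

**Notation.** The symbols $\lesssim$ and $\gtrsim$ hide positive factors that depend only on $k$. Let $b_{\ell,r}=\binom{h_\ell+r}{r}$. Minima over $J$ range over admissible $J\subseteq K$.

**Unbiasedness and Variance.** The first two results hold for all parameters, games and weights.

**Theorem 4.1.** *For every $K\in\mathcal N_k$, PIVOT-IQ satisfies $\mathbb E[\hat I_K]=I_K$.*

**Theorem 4.2.** *With $C_k=360(k+3)^2\,12^k$, every $K\in\mathcal N_k$ satisfies*
$$\mathbb V[\hat I_K]\le C_k\sum_{\ell\in\mathcal L}p_\ell^2\,\min_J\Big(\frac1{t_\ell b_{\ell,r(J)}}+\frac1{t_\ell^2b_{\ell,\rho}}\Big)V_{K,\ell,J}.$$

We now choose the parameters from the budget. Let
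$$c_k=3(k+3)6^k,\qquad T=\Big\lfloor\frac{B}{c_k\binom nk}\Big\rfloor,$$
and assume $T\ge n$. For fixed $k$, this budget has the order of SVARM-IQ's warm-up.

Let $(u_0,u_1,u_2)=(n,\ln n,1)$, and let $\rho$ be the smallest index with $T\ge nu_\rho$. Thus pivot sets of size at most $k-2$ are always admissible, those of size $k-1$ once $T\ge n\ln n$, and all of them once $T\ge n^2$.

Let $d$ be the largest integer $d\le(n-k)/2$ with $\sum_{h<d}\binom{n-k}h\le T$. Finally, set
$$H_r=\sum_{\ell\in\mathcal L}\frac1{b_{\ell,r}},\qquad t_\ell=\Big\lceil T\sum_{r=0}^k\frac1{b_{\ell,r}H_r}\Big\rceil,\qquad\gamma_{k,r}=\binom nkH_r.$$

**Theorem 4.3 (Main result).** *With these parameters, PIVOT-IQ uses at most $B$ evaluations. For every game, every cardinal interaction index and every $K\in\mathcal N_k$,*
$$\mathbb V[\hat I_K]\lesssim\frac1B\sum_{\ell\in\mathcal L}p_\ell^2\,\min_J\ \gamma_{k,r(J)}\,V_{K,\ell,J}.\tag{5}$$
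*The coefficients satisfy*
$$\gamma_{k,0}\lesssim n^{k+1},\qquad\gamma_{k,1}\lesssim n^k\ln(n/d),\qquad\gamma_{k,r}\lesssim n^k/d^{\,r-1}\quad(2\le r\le k).$$

The minimum stands inside the sum, so the best pivot set may vary with both $K$ and $\ell$. There is no remainder involving ranges or higher moments.

**MSE and $(\varepsilon,\delta)$-Approximation.**

**Corollary 4.4.** *Let $v_K$ be the right-hand side of (5), including its constant. Then $\mathbb E[(\hat I_K-I_K)^2]\le v_K$. For $0<\delta<1$, the median of $\lceil8\ln(1/\delta)\rceil$ independent runs lies within $2\sqrt{v_K}$ of $I_K$ with probability at least $1-\delta$.*

**Optimality.** The next two theorems concern the SII. They assume that $n$ is large in terms of $k$ and that $2\le B\le2^{\varepsilon_kn}$, where $\varepsilon_k>0$ depends only on $k$.

No coefficient in (5) can be improved in order. This holds even for a biased algorithm that is designed for a single $r$ and is compared with the *worst* pivot set of that size.

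**Theorem 4.5.** *Let $T\ge n$ and $\rho\le r\le k$. Suppose that a randomized, possibly adaptive algorithm with budget $B$ satisfies*
$$\mathbb E[(\hat I_K-I_K)^2]\le\frac\gamma B\sum_{\ell=0}^{n-k}p_\ell^2\max_{J\subseteq K,\ |J|=k-r}V_{K,\ell,J}$$
*for all games and all $K\in\mathcal N_k$. Then $\gamma\gtrsim\gamma_{k,r}$.*

**Theorem 4.6.** *Suppose that a non-adaptive algorithm with budget $B$ has the following properties for all games and all $K\in\mathcal N_k$:*

1. *$\hat I_K$ is unbiased;*
2. *$\hat I_K=0$ almost surely whenever $\Delta_K\equiv0$;*
3. *$\mathbb V[\hat I_K]\le\frac\gamma B\sum_\ell p_\ell^2V_{K,\ell,\emptyset}$.*

*Then $\gamma\gtrsim n^{k+1}/(\log_2B)^k$.*

For $T\ge n^2$, PIVOT-IQ has all three properties with $\gamma\lesssim n^k$. At polynomial budgets, adaptivity therefore gains a factor $n$, up to logarithms.

**Prescribed Pivot Sets.** Most of the size of our constants comes from selection. They are moderate if the pivot sets are fixed beforehand.

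**Proposition 4.7.** *Let $2\le r\le k$, and prescribe a pivot set $J_K$ of size $k-r$ for each $K$. If $B'=B-2^k(n-k+1)\binom nk>0$, there is a non-adaptive unbiased estimator with*
$$\mathbb V[\hat I_K]\le\frac{2^{k+1}\binom kr\binom nk}{(r-1)B'}\sum_\ell p_\ell^2V_{K,\ell,J_K}.$$

For $r=k\ge3$, the coefficient of $1/B'$ is at most $\frac43\gamma_k/(n-k+1)$, for every $n$.

## 5 COMPARISON WITH EXISTING GUARANTEES

**SVARM-IQ.** Taking $J=\emptyset$ in (5) gives the form (2) with a coefficient of order at most $n^k$. This saves a factor $n$ for $k\ge3$ and retains the order for $k=2$. To omit the same strata as in (2), first enumerate the same coalitions. Then run PIVOT-IQ with the remaining budget on the game that is set to zero on them, and add their exact contribution.

**Sample reuse on bounded games.** For the SII, the term $J=\emptyset$ recovers the rate $\|\nu\|_\infty^2n^{k-1}/B$ of Thies et al. (2026a) when $T\ge n$. One may instead apply Theorem 4.2 with $\rho=k$, $d=1$ and $t_\ell=\lceil Tb_{\ell,k}^{-1/2}/\sum_{j\in\mathcal L} b_{j,k}^{-1/2}\rceil$. This replaces $n^{k-1}$ by $n^{k-2}$ for $k\ge3$ and by $\ln^2n$ for $k=2$. Our bounds also apply to the residual of any proxy fitted on separate evaluations.

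**Absent interactions.** If $\Delta_J$ is constant for some admissible $J\subseteq K$, then $\hat I_K$ is exact, although the algorithm is not told $J$. For $k\ge3$ this covers every $K$ containing a dummy player. For $T\ge n^2$ it covers every $K$ with $\Delta_K\equiv0$. Both earlier bounds can be arbitrarily large on such games.

**Smooth aggregation.** Let $\nu(S)=\exp(\frac1n\sum_{i\in S}x_i)$ with $|x_i|\le1$. Then $\Delta_K(S)=\nu(S)\prod_{i\in K}(e^{x_i/n}-1)$, so $V_{K,\ell,K}\lesssim n^{-2k}V_{K,\ell,\emptyset}$. For $k\ge3$ and $T\ge n^2$, each minimum in (5) is thus smaller than $\gamma_kV_{K,\ell,\emptyset}$ by a factor of order at least $n^{2k}$.

## 6 CONCLUSION

A single unbiased estimator attains the variance bounds of coalition sampling, derivative sampling and all pivoted representations between them. We determined the optimal order of the coefficient for each representation, and showed that combining them without bias requires adaptive evaluations.

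**Limitations and Future Work.** The results are theoretical, and we report no experiments. The constants in Theorems 4.2 and 4.3 are large, so we claim no practical advantage on small games. The lower bounds concern the SII and guarantees of the stated form. They do not assert optimality on each individual game. We do not know whether the two largest pivot sizes can be admitted already at $T$ of order $n$.

## A PROOFS

**Notation.** Fix $K$ and $\ell\in\mathcal L$. There are $L\le3^k$ strata, and each $G_J$ has at most $g=2^k$ elements.

Let $\mathcal M$ record $S\cap K$ for all pool members $S$. It determines all $m_a$. Each pool member enters at most one stratum of $(K,\ell)$. Hence, given $\mathcal M$, the points of all these strata are independent copies of $A_{K,\ell}$.

Let $\mathcal F$ record $\mathcal M$, $S_0$ and the pilot points. It determines $G$ and all functions in Step 3. For a function $f$ on the $\ell$-subsets of $\mathcal N\setminus K$, let $\langle f\rangle$ be its uniform average.

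Let $\mathcal E$ be the set of $\ell$-subsets at which $X_a^2>\Theta_a$ for some $a\in G$. Outside $\mathcal E$ we have $R=0$. On $\mathcal E$ some $\pi_a$ equals $1$, so $\Lambda>0$. Thus $\zeta=R/\Lambda$ is finite, vanishes outside $\mathcal E$, and satisfies $\Lambda\zeta=R$.

### A.1 Unbiasedness

*Proof of Theorem 4.1.* Let $Z_a$ be the contribution of stratum $a$ to the last sum in (4). Given $\mathcal F$, the main points and the flags, its mean is the sum of $\zeta$ over the flagged points of $a$. Therefore $\mathbb E[Z_a\mid\mathcal F]=m_a\langle\pi_a\zeta\rangle$. Summing over $a$ gives $\langle\Lambda\zeta\rangle=\langle R\rangle$, and so
$$\mathbb E[\hat D_{K,\ell}\mid\mathcal F]=\Delta_K(S_0)+\sum_{a\in G}\langle U_a\rangle+\langle R\rangle=\Delta_K(S_0)+\langle Y\rangle=D_{K,\ell}.\tag{6}$$
The theorem follows from (1). ∎

### A.2 Sample Numbers and Budget

For $M\sim\mathrm{Bin}(N,q)$ with $q>0$, Chao and Strawderman (1972) give
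$$\mathbb E\frac1{M+1}=\frac{1-(1-q)^{N+1}}{(N+1)q}\le\frac1{(N+1)q}.\tag{7}$$

**Lemma A.1.** *For $a\in G_J$ and $r=r(J)$, the count $M_a$ is binomial with mean at least $tb_{\ell,r}$, and*
$$\mathbb E[\kappa_a]\le\frac2{tb_{\ell,r}}+\frac{2\cdot3^k}{t^2b_{\ell,\rho}}.$$

*Proof.* Let $a=(J,W)$ and $w=|W|$. A member of the relevant pool enters $a$ with probability $\binom{n-k}\ell/\binom{n-k+r}{\ell+w}$. Multiplying by the pool size and cancelling factorials gives
$$\mathbb E[M_a]=t\binom{\ell+w}w\binom{n-k-\ell+r-w}{r-w}\ge tb_{\ell,w}b_{\ell,r-w}\ge tb_{\ell,r}.$$
The last step holds because the factors of $b_{\ell,r}=\prod_{i=1}^r(1+h_\ell/i)$ decrease in $i$.

Since $m_a\ge(M_a+1)/2$, (7) yields $\mathbb E[1/m_a]\le2/(tb_{\ell,r})$. Finally, $1/m_*\le\sum_a1/m_a$, and every admissible $r$ has $b_{\ell,r}\ge b_{\ell,\rho}$. ∎

**Lemma A.2.** *Every run of PIVOT-IQ uses at most*
$$\binom nk\Big(2^{k+1}\sum_{h<d}\binom{n-k}h+3\cdot6^k\sum_{\ell\in\mathcal L}t_\ell\Big)$$
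*evaluations.*

*Proof.* The first term pays for the border sizes. The pools for one $\ell$ cost at most
$$\sum_{j=0}^k\binom nj2^j\,t_\ell\binom{n-j}{k-j}2^{k-j}=4^k\binom nkt_\ell.$$
For each $(K,\ell)$, the warm-up costs at most $2\cdot4^k$, and the inspections cost at most $2^k(3^kt_\ell+1)$. For $k\ge2$ we have $3\cdot4^k+6^k+2^k\le3\cdot6^k$. ∎

### A.3 Variance and Mean Squared Error

We measure how far the pilot underestimates stratum $a$ by
$$\varphi_a=m_a\big\langle\min\{1,X_a^2/\Theta_a\}\big\rangle,\qquad\Phi=\max_a\varphi_a.$$
Pointwise comparison with the function being averaged gives
$$\langle U_a^2\rangle\le\frac{\Phi\Theta_a}{m_a},\qquad\big\langle\mathbf 1\{X_a^2>\Theta_a\}\big\rangle\le\frac\Phi{m_a},\qquad m_a\langle\pi_a\rangle\le t\Phi.\tag{8}$$
These inequalities also hold when $\Theta_a=0$. The next lemma shows that $\Phi$ is small for every game.

**Lemma A.3.** $\mathbb E[(1+\Phi)^2\mid\mathcal M,S_0]\le5(k+3)^2$.

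*Proof.* Condition on $\mathcal M$ and $S_0$. The function $\psi(x)=m_a\langle\min\{1,X_a^2/x\}\rangle$ on $[0,\infty)$ is continuous and non-increasing. It is constant near $0$ and tends to $0$ at infinity.

Let $\lambda>0$. If $\lambda>\psi(0)$, the event $\varphi_a\ge\lambda$ is empty. Otherwise let $x>0$ be the largest number with $\psi(x)\ge\lambda$. Then $\varphi_a\ge\lambda$ implies $\Theta_a\le x$. Markov's inequality and the bound $e^{-y}\le1-\frac12\min\{1,y\}$ for $y\ge0$ give
$$\mathbb P(\Theta_a\le x)\le e\,\big\langle e^{-X_a^2/x}\big\rangle^{m_a}\le e\Big(1-\frac{\psi(x)}{2m_a}\Big)^{m_a}\le e^{1-\lambda/2}.$$

By a union bound, $\Phi$ is stochastically dominated by $2+2\ln L+2E$, where $E$ is standard exponential. Hence $\mathbb E(1+\Phi)^2\le(5+2\ln L)^2+4$. This is at most $5(k+3)^2$, because $2\ln L\le2.2k$. ∎

For an admissible $J$, put
$$\bar Q_J=\sum_{a\in G_J}\kappa_a\langle X_a^2\rangle=\mathbb E[Q_J\mid\mathcal M,S_0].$$

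**Lemma A.4.** *Every admissible $J\subseteq K$ satisfies*
$$\mathbb V[\hat D_{K,\ell}\mid\mathcal F]\le9g^2(1+\Phi)^2(Q_J+\bar Q_J).$$

*Proof.* Condition on $\mathcal F$.

*The truncated part.* By (8) and the choice of $\hat J$, the middle term of (4) has variance at most
$$\sum_{a\in G}\frac{\langle U_a^2\rangle}{m_a}\le\Phi Q_{\hat J}\le\Phi Q_J.\tag{9}$$

*The correction.* The $Z_a$ are independent. Given the main points and flags, the mean of $Z_a$ is $\sum_{\rm flagged}\zeta$. This sum has variance at most $m_a\langle\pi_a\zeta^2\rangle$.

The remaining conditional variance of $Z_a$ is zero if $F_a\le t$. Otherwise it is at most $(F_a/t)\sum_{\rm flagged}\zeta^2$, by the variance formula for sampling without replacement. Moreover,
$$\mathbb E\Big[F_a\sum_{\rm flagged}\zeta^2\Big]=m_a\langle\pi_a\zeta^2\rangle\big(1+(m_a-1)\langle\pi_a\rangle\big)\le m_a\langle\pi_a\zeta^2\rangle(1+t\Phi).$$
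The law of total variance, summed over $a$, now gives
$$\mathbb V\Big[\sum_aZ_a\Big]\le(2+\Phi)\langle\Lambda\zeta^2\rangle.\tag{10}$$

*The residual.* On $\mathcal E$, every stratum satisfies
$$\frac{X_a^2}\Lambda\le\frac{X_a^2}{m_a}+\frac{\Theta_a}{tm_a},\qquad\frac{U_a^2}\Lambda\le\frac{U_a^2}{m_a}+\frac{\Theta_a}{tm_a}.$$
The first inequality is trivial if $X_a=0$ and otherwise follows from $\Lambda\ge m_a\pi_a$. The second follows because $U_a\in\{0,X_a\}$.

We expand $Y$ in the competing representation $J$, so that $R=\sum_{a\in G_J}X_a-\sum_{a\in G}U_a$. This sum has at most $2g$ terms. By (8), $\langle\mathbf 1_{\mathcal E}\rangle\le g\Phi/m_*$. Since $\Lambda\zeta^2$ equals $R^2/\Lambda$ on $\mathcal E$ and vanishes elsewhere, Cauchy–Schwarz yields
$$\langle\Lambda\zeta^2\rangle\le2g\Bigg[\sum_{a\in G_J}\Big(\frac{\langle X_a^2\rangle}{m_a}+\frac{g\Phi\Theta_a}{tm_*m_a}\Big)+\sum_{a\in G}\Big(\frac{\Phi\Theta_a}{m_a^2}+\frac{g\Phi\Theta_a}{tm_*m_a}\Big)\Bigg].$$
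The first sum is at most $\bar Q_J+g\Phi Q_J$. The second is at most $g\Phi Q_{\hat J}\le g\Phi Q_J$.

The variance of a sum of two terms is at most twice the sum of their variances. With (9) and (10), the variance of (4) is therefore at most
$$2\Phi Q_J+4g(2+\Phi)(\bar Q_J+2g\Phi Q_J)\le9g^2(1+\Phi)^2(Q_J+\bar Q_J).\qquad∎$$

*Proof of Theorem 4.2.* We use Harris's inequality in the following form (Esary et al., 1967). For independent real random variables, a coordinatewise non-increasing function and a coordinatewise non-decreasing function have non-positive covariance.

Fix an admissible $J$. Given $\mathcal M$ and $S_0$, the $\Theta_a$ are independent, $(1+\Phi)^2$ is non-increasing in each of them, and $Q_J$ is non-decreasing in each. Lemmas A.3 and A.4 thus give
$$\mathbb E\big[\mathbb V[\hat D_{K,\ell}\mid\mathcal F]\,\big|\,\mathcal M,S_0\big]\le90g^2(k+3)^2\bar Q_J.$$

For $a=(J,W)$, the mean of $\langle X_a^2\rangle$ over $S_0$ is $2\mathbb V[\Delta_J(A_{K,\ell}\cup W)]$, and $\kappa_a$ is independent of $S_0$. By (6), the variance of $\hat D_{K,\ell}$ is the mean of its variance given $\mathcal F$. Lemma A.1 now gives
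$$\mathbb V[\hat D_{K,\ell}]\le180\cdot4^k(k+3)^2\cdot2\cdot3^k\Big(\frac1{tb_{\ell,r}}+\frac1{t^2b_{\ell,\rho}}\Big)V_{K,\ell,J}.$$
Minimize over $J$. Different sizes $\ell$ use independent randomness, so their variances add with weights $p_\ell^2$. ∎

*Proof of Theorem 4.3.* We have $\sum_\ell t_\ell\le(k+1)T+n\le(k+2)T$. Lemma A.2 therefore bounds the cost by $c_k\binom nkT\le B$.

Each value of $h_\ell$ occurs at most twice, and $(h_\ell+1)^r/r!\le b_{\ell,r}\le(h_\ell+1)^r$. Hence
$$H_0\le n,\qquad H_1\le2\ln(n/d),\qquad H_r\lesssim d^{1-r}\quad(r\ge2).\tag{11}$$
This proves the bounds on $\gamma_{k,r}$ and shows $H_\rho\lesssim u_\rho$. The term $\ell=d$ shows $H_r\ge(d+1)^{-k}$.

By construction, $t_\ell b_{\ell,r}\ge T/H_r$ for every $r$. In particular, $t_\ell\ge T/n$. The coefficient in Theorem 4.2 is thus at most $H_r/T+nH_\rho/T^2$. Since $T\gtrsim B/\binom nk$, it remains to prove
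$$\frac T{nu_\rho}\gtrsim(d+1)^k.$$
For $d\le3$, this follows from $T\ge nu_\rho$. For $d\ge4$, the definition of $d$ gives $T\ge\binom{n-k}3\gtrsim n^3$ and $T\ge2^{d-1}$. Consequently,
$$\frac T{nu_\rho}\ge\frac T{n^2}\gtrsim T^{1/3}\ge2^{(d-1)/3}\gtrsim(d+1)^k.\qquad∎$$

*Proof of Corollary 4.4.* By unbiasedness, the MSE equals the variance. By Chebyshev's inequality, one run errs by more than $2\sqrt{v_K}$ with probability at most $1/4$. By Hoeffding's inequality, at least half of $N$ runs do so with probability at most $e^{-N/8}$. ∎

*Proof of Proposition 4.7.* For every $K$ and $\ell$, give each stratum in $G_{J_K}$ one warm-up point. This costs $B-B'$ and makes the sizes $0$ and $n-k$ exact.

Put $T'=(r-1)B'/\big(2^{k+1}\binom kr\binom nk\big)$. For the other sizes, draw only the pools with $|J|=k-r$, using the real numbers $t_\ell=T'/b_{\ell,r}$ and rounding pool sizes down. Since $\sum_{h\ge1}\binom{h+r}r^{-1}=1/(r-1)$, the pools cost at most $2^k\binom kr\binom nk\sum_\ell t_\ell\le B'$.

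Estimate the mean of each term of (3) by its sample mean. Given the assignment of pool members to the strata of $K$, these sample means are independent and unbiased. By (7) and the computation in Lemma A.1, each expected inverse sample size is at most $1/T'$. Summing the variances proves the claim. ∎

### A.4 Optimality of the Coefficients

*Proof of Theorem 4.5.* We bound the average error under a Gaussian prior, a standard method of information-based complexity (Traub et al., 1988). Half of the players will form a context that determines the interactions among the other half.

*Parameters.* Split $\mathcal N$ into $\mathcal C$ and $\mathcal P$ with $|\mathcal C|=m=\lfloor n/2\rfloor$, and let $M=\binom{n-m}k\gtrsim\binom nk$. Since $2^{d-1}\le T\le B$, we have $d\le2\varepsilon_kn$ for large $n$. Take $\varepsilon_k$ small, so that in particular $4d\le m/2$.

Let $\mathcal S=\{2d,\dots,\lfloor m/2\rfloor\}$ if $r\le1$, and $\mathcal S=\{2d,\dots,4d\}$ if $r\ge2$. Put $\tau_s=(s+1)^{-r}$ for $s\in\mathcal S$, and $\tau_s=0$ otherwise. Let $H=\sum_s\tau_s$. In the cases $r=0$, $r=1$ and $r\ge2$, the sum $H$ has order $n$, $\ln(n/d)$ and $d^{1-r}$, respectively. By (11), $H\gtrsim H_r$.

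Set $\eta=2B/(MH)$ and $q_s=\lceil\eta\tau_s\rceil$. We claim that every $s\in\mathcal S$ satisfies
$$q_s\le2\eta\tau_s\qquad\text{and}\qquad q_s\le\binom ms.\tag{12}$$

In the three cases, $H/\tau_s$ is at most $n$, $n\ln n$ and $2^kn$. As $r\ge\rho$, this is at most $c_kT\le B/M$. So $\eta\tau_s\ge1$, which proves the first inequality.

For the second, the maximality of $d$ gives
$$q_s\le\frac{4B}M\lesssim T<\sum_{h\le d}\binom{n-k}h\le\Big(\frac{en}d\Big)^d,\qquad\text{while}\qquad\binom ms\ge\binom m{2d}\ge\Big(\frac n{6d}\Big)^{2d}.$$
The ratio of the last expression to $(en/d)^d$ is $(n/(36ed))^d$. It exceeds the hidden constant if $\varepsilon_k$ is small enough.

*The prior.* For each $s\in\mathcal S$, partition the $s$-subsets of $\mathcal C$ into $q_s$ classes, each containing at least a fraction $1/(2q_s)$ of them. This is possible by (12). To each class $C$ attach an independent standard Gaussian vector $\xi_C\in\mathbb R^M$, indexed by the $k$-subsets of $\mathcal P$.

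For $z\in C$, put $f_K(z)=\tau_{|z|}\xi_{C,K}$. Put $f_K(z)=0$ if $|z|\notin\mathcal S$. Define
$$\nu(S)=\sum_{K\subseteq S\cap\mathcal P,\ |K|=k}f_K(S\cap\mathcal C).$$
For $J\subseteq\mathcal P$ and $S$ disjoint from $J$,
$$\Delta_J(S)=\sum_{J\subseteq K'\subseteq J\cup(S\cap\mathcal P),\ |K'|=k}f_{K'}(S\cap\mathcal C).\tag{13}$$

Fix a $k$-set $K\subseteq\mathcal P$. Let $A=A_{K,\ell}$ with $\ell$ uniform on $\{0,\dots,n-k\}$. By the beta integral, $A$ can also be generated by drawing $u$ uniformly from $[0,1]$ and including each player outside $K$ independently with probability $u$. Hence $s=|A\cap\mathcal C|$ is uniform on $\{0,\dots,m\}$, and $A\cap\mathcal C$ is uniform given $s$.

By (13), $\Delta_K(A)=f_K(A\cap\mathcal C)$. So $I_K=\sum_C\alpha_C\xi_{C,K}$, with coefficients that do not depend on $K$. For a class of $s$-subsets, (12) gives
$$\alpha_C\ge\frac{\tau_s}{2q_s(m+1)}\ge\frac1{4\eta(m+1)}.$$

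*The error is large.* Fix the algorithm's internal randomness. Each evaluation is either identically zero or a linear measurement of a single $\xi_C$, chosen as a function of the earlier answers.

By induction over the evaluations, the $\xi_C$ remain independent and Gaussian given the answers, with covariance matrices $\mathrm{Id}-P_C$. Here $P_C$ is the orthogonal projection onto the span of the measurements of $\xi_C$. Thus $\sum_C\operatorname{rank}P_C\le B$.

There are at least $\eta H=2B/M$ classes. The posterior mean squared error of any estimate is at least the posterior variance, so
$$\sum_{K\subseteq\mathcal P}\mathbb E(\hat I_K-I_K)^2\ge\mathbb E\sum_C\alpha_C^2(M-\operatorname{rank}P_C)\ge\frac{2B-B}{16\eta^2(m+1)^2}=\frac{M^2H^2}{64B(m+1)^2}.\tag{14}$$

*The variances are small.* Let $J\subseteq K\subseteq\mathcal P$ with $|J|=k-r$, and let $x=|A\cap\mathcal P|$. Given $A$, (13) expresses $\Delta_J(A\cup W)$ as a sum of at most $\binom{x+r}r$ independent centered terms of variance $\tau_s^2$.

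Given $s$, the variable $u$ has law $\mathrm{Beta}(s+1,m-s+1)$. Therefore
$$\mathbb E\Big[\binom xi\,\Big|\,s\Big]=\binom{n-m-k}i\prod_{j=1}^i\frac{s+j}{m+1+j}\le\binom{s+i}i\le(s+1)^i.$$
Vandermonde's identity $\binom{x+r}r=\sum_i\binom ri\binom xi$ then gives $\mathbb E[\binom{x+r}r\mid s]\le2^r(s+1)^r$. Bounding variances by second moments and summing over the $2^r$ sets $W$, we obtain
$$\mathbb E_\nu\sum_\ell p_\ell^2V_{K,\ell,J}\le\frac{4^r\,\mathbb E[(s+1)^r\tau_s^2]}{n-k+1}=\frac{4^rH}{(n-k+1)(m+1)}.$$

*Conclusion.* Bound the maximum in the hypothesis by a sum over at most $2^k$ pivot sets. Average over the prior and sum over $K\subseteq\mathcal P$. Comparison with (14) yields
$$\frac{M^2H^2}{64B(m+1)^2}\le\frac\gamma B\cdot\frac{8^kMH}{(n-k+1)(m+1)}.$$
Hence $\gamma\gtrsim MH\gtrsim\gamma_{k,r}$. ∎

### A.5 Necessity of Adaptivity

*Proof of Theorem 4.6.* Let $\mathcal Q$ be the random set of evaluated coalitions, and let $\gamma'=\max\{\gamma,1\}$. A *$j$-cube* is a family $\{S\cup W:W\subseteq J\}$ with $|J|=j$ and $S\cap J=\emptyset$. We call $S$ its base and $J$ its directions. Let $N_j$ count the $j$-cubes contained in $\mathcal Q$.

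*Many cubes are needed.* Fix $K$ and an $\ell$-subset $S$ of $\mathcal N\setminus K$, and put $M=\binom{n-k}\ell$. Let $\nu=\mathbf 1_S$ be the game that equals $1$ at $S$ and $0$ elsewhere. Then $I_K^2=p_\ell^2/M^2$. Properties 1 and 3 give
$$\mathbb E[\hat I_K^2]\le\frac{p_\ell^2}{M^2}+\frac{\gamma'p_\ell^2}{BM}.$$

If $S\notin\mathcal Q$, then $\nu$ agrees on $\mathcal Q$ with the zero game. If $S\cup W\notin\mathcal Q$ for some nonempty $W\subseteq K$, then $\nu$ agrees on $\mathcal Q$ with $\mathbf 1_S-(-1)^{|W|}\mathbf 1_{S\cup W}$. These finitely many games all have $\Delta_K\equiv0$. By property 2, almost surely $\hat I_K=0$ unless $\mathcal Q$ contains the cube with base $S$ and directions $K$.

Let $\pi$ be the probability that it does. Cauchy–Schwarz gives $I_K^2\le\pi\,\mathbb E[\hat I_K^2]$, so $\pi\ge1/(1+\gamma'M/B)$.

The law of $\mathcal Q$ does not depend on the game, so we may sum these bounds over $S$, $\ell$ and $K$. There are $\gtrsim n$ sizes with $h_\ell\ge(n-k)/4$. For these, $M\ge2^{h_\ell}\ge B$ if $\varepsilon_k\le1/5$ and $n$ is large. Hence $M/(1+\gamma'M/B)\ge B/(2\gamma')$, and
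$$\mathbb E[N_k]\gtrsim n^{k+1}B/\gamma'.$$

*Few cubes fit.* A nonempty set of $q$ vertices of a hypercube spans at most $\frac12q\log_2q$ edges (Hart, 1976). For each $j$-set $J$, apply this to the bases of the cubes in $\mathcal Q$ with directions $J$. There are at most $B$ such bases. The edges among them correspond to the $(j+1)$-cubes in $\mathcal Q$ whose directions contain $J$.

Summing over $J$ gives $(j+1)N_{j+1}\le\frac12N_j\log_2B$. Since $N_0\le B$, it follows that $N_k\le B(\log_2B)^k$.

The two bounds give $\gamma'\gtrsim n^{k+1}/(\log_2B)^k\ge n$. For large $n$ this forces $\gamma'>1$, so $\gamma'=\gamma$. ∎
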